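\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\grad}{grad}

\title{Convergence without finite length of inexact descent methods on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an abstract convergence theorem for descent methods with square summable steps on a Riemannian manifold. Sufficient decrease and relative error are imposed only on the part of each step that remains after an arbitrary subgradient step has been removed. The sequence may have infinite length. The objective may be any lower semicontinuous subanalytic function or, more generally, any such function locally definable in a polynomially bounded o-minimal structure. The theorem fails in every other o-minimal structure, and also if square summability is replaced by $p$-summability with $p>2$. We deduce full convergence of an inexact proximal method with arbitrary parameters, of steepest descent with a generalized Armijo rule and a merely continuous gradient, and of alternating projections between closed subanalytic sets with no regularity assumption.
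\end{abstract}

\section{Introduction}
Let $M$ be a complete Riemannian manifold with distance $d$, and let $f:M\to\R\cup\{+\infty\}$ be proper and lower semicontinuous. We study descent methods for the problem
\begin{equation}\label{problem}
\min f(x)\qquad\text{s.t.}\quad x\in M.
\end{equation}
Bento, da Cruz Neto and Oliveira \cite{BCO} considered sequences which satisfy, for a quasi distance $D$ and constants $a,b>0$,
\begin{itemize}
\item[\bf H1.] $f(x^{k+1})+aD^2(x^{k+1},x^k)\le f(x^k)$;
\item[\bf H2.] $\|w\|\le bD(x^{k+1},x^k)$ for some $w\in\partial f(x^{k+1})$.
\end{itemize}
Their main result, \cite[Theorem 5.1]{BCO}, assumes the Kurdyka--{\L}ojasiewicz (KL) inequality at an accumulation point, continuity of $f$ on its domain, and compatibility of $D$ with the topology. It states that $\sum_kD(x^{k+1},x^k)<+\infty$ and that $\{x^k\}$ converges to a critical point. The Euclidean theorem is due to Attouch et al.\ \cite{ABS}. For analytic functions, Absil et al.\ \cite{AMA} had used the related condition $f(x^k)-f(x^{k+1})\ge a\|\nabla f(x^k)\|\|x^{k+1}-x^k\|$.

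This scheme has been extended to variable coefficients and summable errors by Frankel et al.\ \cite{FGP} and Ochs \cite{Ochs}, to subgradients taken at $x^k$ by Bento et al.\ \cite{BMMN}, to nonmonotone methods by Qian et al.\ \cite{QTPQ}, and to approximate subgradients of weakly convex functions by Xu et al.\ \cite{XLP}. These works control the whole of a subgradient and prove convergence through finite length. Qiu et al.\ \cite{QMLM} group the steps into blocks, but need a Lipschitz gradient. Yet finite length fails in very simple cases. For $f(x)=|x|$, the points $x^k=(-1)^k/k$ are generated by gradient steps and satisfy {\bf H1} with $D=d$ and $a=1/5$. They converge, although {\bf H2} fails and the length is infinite. This suggests a first question.

\medskip
\noindent{\bf Problem 1.} {\it Does the whole sequence still converge if {\bf H1} and {\bf H2} are required only of the deviation of each step from a subgradient step of arbitrary size?}
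\medskip

A second question concerns the steepest descent method $x^{k+1}=\exp_{x^k}(-t_k\grad f(x^k))$. The stepsize rule of Kiwiel and Murty \cite{KM} guarantees only a decrease of order $t_k^2\|\grad f(x^k)\|^2$. If $t_k\to0$, it gives neither {\bf H2} nor the condition of \cite{AMA}. Accordingly, \cite[Section 7]{BCO} assumes stepsizes bounded away from zero, a Lipschitz gradient, and a restriction on $M$.

\medskip
\noindent{\bf Problem 2.} {\it Does steepest descent converge under the original rule of Kiwiel and Murty, for nonconvex $C^1$ functions on an arbitrary complete manifold?}
\medskip

We answer both questions affirmatively for functions that are locally definable in a polynomially bounded o-minimal structure. These include the analytic, subanalytic and semialgebraic functions. For this class, and for $D$ bounded below by a positive multiple of $d$, Theorem~\ref{main} strictly extends \cite[Theorem 5.1]{BCO}. It does not cover all KL functions, and Proposition~\ref{sharp} shows that it cannot.

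The main tool is Theorem~\ref{chain}. In its simplest form, it says that a sequence in a compact subanalytic set with small, square summable steps normal to the set satisfies
\[
|x^q-x^p|^2\le C\sum_{k=p}^{q-1}|x^{k+1}-x^k|^2 .
\]
For products of projections onto linear subspaces, inequalities of this form appear in Pr\'ager \cite{Prager}, Sakai \cite{Sakai} and Kirchheim et al.\ \cite{KKM}. The closest nonlinear work we know is that of Lai and Song \cite{LS}. They use Lipschitz stratifications to prove that bounded subgradient sequences of Lipschitz functions in the same class converge when the stepsizes are of order $1/k$; see also Chzhen and Schechtman \cite{CS}. We owe to \cite{LS} the idea of following the iterates by their projections onto Lipschitz strata. Their result needs no descent, whereas ours prescribes no stepsizes and needs no Lipschitz continuity, so neither contains the other.

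Sections~\ref{s2} and~\ref{s3} fix the notation of Riemannian geometry and nonsmooth analysis. Section~\ref{s4} proves two inequalities for definable functions and sets. Section~\ref{s5} contains the abstract convergence theorem and its sharpness. Section~\ref{s6} treats proximal methods and alternating projections, and Section~\ref{s7} treats steepest descent.

\section{Preliminaries on Riemannian geometry}\label{s2}
Throughout, $M$ is a complete smooth Riemannian manifold of dimension $n$, with norm $\|\cdot\|$. The symbols $\langle\cdot,\cdot\rangle$, $|\cdot|$ and $\dist$ are Euclidean. The letter $C$ denotes positive constants which may change from line to line.

A \emph{chart centered at} $\tilde x$ is a smooth chart that sends $\tilde x$ to $0$ and whose image contains the closed unit ball $B\subset\R^n$. In such a chart we identify points and tangent vectors with their coordinates. The metric is given by a smooth field $G$ of symmetric positive definite matrices. On $B$ the norms $\|\cdot\|$ and $|\cdot|$ are uniformly equivalent, and $d(x,y)\le C|x-y|$. If $\gamma:[0,1]\to B$ is a geodesic of length $\ell$, the geodesic equation gives $|\gamma''|\le C\ell^2$. Hence
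\begin{equation}\label{geod}
|\gamma(1)-\gamma(0)|\le C\ell,\qquad |\gamma(1)-\gamma(0)-\gamma'(\iota)|\le C\ell^2\quad(\iota=0,1).
\end{equation}

\section{Nonsmooth analysis on manifolds}\label{s3}
A vector $w\in T_xM$ is a \emph{Fr\'echet subgradient} of $f$ at $x\in\dom f$ if $w=\grad g(x)$ for a $C^1$ function $g$ such that $f-g$ has a local minimum at $x$. The \emph{limiting subdifferential} $\partial f(x)$ consists of the limits of Fr\'echet subgradients at points $x_j\to x$ with $f(x_j)\to f(x)$. Its graph is closed under limits of this kind. The point $x$ is \emph{critical} if $0\in\partial f(x)$.

We use three standard facts; see \cite{LZ,RW}. In a chart, $w\in\partial f(x)$ if and only if $G(x)w$ is a Euclidean limiting subgradient at $x$. If $f(x)<c$, then $f$ and $\min\{f,c\}$ have the same subdifferential at $x$. If $f$ is locally Lipschitz, then $\conv\partial f$ is the Clarke subdifferential, which is upper semicontinuous with compact convex values.

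\section{Two inequalities for tame functions and sets}\label{s4}
An o-minimal structure on $(\R,+,\cdot)$ is \emph{polynomially bounded} if every definable function of one variable is $O(t^N)$ at $+\infty$ for some $N$. The semialgebraic sets and the globally subanalytic sets are examples. In this section ``definable'' refers to one such structure. We use the monotonicity theorem and definable choice freely; see \cite{DM}.

\begin{definition}
The function $f$ is \emph{tame} at $\tilde x$ if, in some chart centered at $\tilde x$, the restrictions of $\min\{f,c\}$ to $B$, $c\in\R$, are definable in a polynomially bounded o-minimal structure.
\end{definition}

On an analytic manifold, a lower semicontinuous function with subanalytic graph is tame at every point. The metric need not be definable. We rely on the following five known results.

\begin{proposition}[{\cite[Section 4]{DM}}]\label{asym}
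If $g:(0,1)\to\R$ is definable and not identically zero near $0$, then $g(\tau)\sim c\tau^p$ as $\tau\downarrow0$, for some $c\ne0$ and $p\in\R$. Only finitely many exponents $p$ occur in a definable family of such functions.
\end{proposition}

In this situation $\tau g'(\tau)/g(\tau)\to p$. Indeed, the limit exists in $[-\infty,+\infty]$ by o-minimality, and l'H\^opital's rule identifies it.

\begin{proposition}[{\cite[Corollary 9]{BDLS}}]\label{proj}
Let $h:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous and definable. Then $\dom h$ has a finite partition into definable $C^1$ manifolds $X$ such that $h|_X$ is $C^1$ and $\langle v,u\rangle=d(h|_X)_x(u)$ for all $x\in X$, $u\in T_xX$ and $v\in\conv\partial h(x)$.
\end{proposition}

\begin{proposition}[Lipschitz stratifications \cite{Par,NV}]\label{strat}
Let $K\subset\R^N$ be nonempty, compact and definable, and let finitely many definable subsets of $K$ be given. There are closed definable sets $\emptyset=K^{-1}\subset K^0\subset\dots\subset K^N=K$, with $K^0\neq\emptyset$, and a constant $C$ such that:
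\begin{itemize}
\item[(i)] $K^j\setminus K^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. Its connected components are called strata, and each given subset is a union of strata.
\item[(ii)] Let $T_z$ be the tangent space at $z$ of the stratum through $z$, and call a vector field $\xi$ \emph{tangent} if $\xi(z)\in T_z$ for all $z$. If $j\ge1$ and $W$ is compact with $K^{j-1}\subset W\subset K^j$, then every $L$-Lipschitz tangent field on $W$ which vanishes on $K^0$ extends to a $CL$-Lipschitz tangent field on $K^j$.
\end{itemize}
\end{proposition}

The condition $K^0\ne\emptyset$ is obtained by including a point among the given subsets. Put $\|\xi\|_*=\sup_K|\xi|+\Lip(\xi)$. Let $j\ge1$, $y\in K^j\setminus K^{j-1}$, and let $u\in T_y$ be a unit vector. Apply (ii) repeatedly, starting from the field equal to $0$ on $K^{j-1}$ and to $u$ at $y$. This gives a tangent field $\xi$ on $K$ with
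\begin{equation}\label{field}
\xi(y)=u,\qquad\|\xi\|_*\le C/\dist(y,K^{j-1}).
\end{equation}

\begin{proposition}[\cite{KP}]\label{quasi}
Every definable set has a finite partition into definable sets $Z$ such that any $y,y'\in Z$ are joined in $Z$ by a piecewise $C^1$ arc of length at most $C|y-y'|$.
\end{proposition}

\begin{proposition}[Fefferman and Shvartsman \cite{FS}]\label{select}
There are constants $N_n$ and $C_n$ with the following property. Let $\Gamma$ assign a nonempty compact convex subset of $\R^n$ to each point of a metric space. If the restriction of $\Gamma$ to every set of at most $N_n$ points has a $\Lambda$-Lipschitz selection, then $\Gamma$ has a $C_n\Lambda$-Lipschitz selection.
\end{proposition}

Our first inequality is a form of the {\L}ojasiewicz inequality in which the ascent direction is a Lipschitz function of the point. The use of velocities of definable curves in its proof goes back to Kurdyka \cite{Kur}.

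\begin{theorem}\label{euler}
Let $h:\R^n\to\R\cup\{+\infty\}$ be lower semicontinuous and definable, with bounded domain, and put $H_\tau=\{\tau\le h\le2\tau\}$. There are $\beta\in(0,1/2]$, $\tau_0\in(0,1)$ and $C$ such that, for each $\tau\in(0,\tau_0]$, some $C$-Lipschitz map $V_\tau:H_\tau\to\R^n$ satisfies
\begin{equation}\label{V}
|V_\tau(x)|\le\tau^\beta,\qquad\langle v,V_\tau(x)\rangle\ge\tau/2\qquad(x\in H_\tau,\ v\in\conv\partial h(x)).
\end{equation}
In particular,
\begin{equation}\label{loj}
|v|\ge\tfrac12h(x)^{1-\beta}\qquad\text{if }0<h(x)\le\tau_0\text{ and }v\in\conv\partial h(x).
\end{equation}
\end{theorem}

\begin{proof}
Consider the compact convex sets
\[
\Gamma_{\tau,\epsilon}(x)=\{\xi\in\R^n:\ |\xi|\le\epsilon,\ \langle v,\xi\rangle\ge\tau/2\text{ for all }v\in\partial h(x)\}.
\]
Call a triple $(\tau,\epsilon,\Lambda)$ of positive numbers \emph{bad} if there are $x_1,\dots,x_{N_n}\in H_\tau$ for which no choice of $\xi_i\in\Gamma_{\tau,\epsilon}(x_i)$ satisfies $|\xi_i-\xi_j|\le\Lambda|x_i-x_j|$ for all $i,j$. The bad triples form a definable set. On it, choose such points $x_i(\tau,\epsilon,\Lambda)$ definably, and put $x_i=0$ elsewhere. By Proposition~\ref{asym}, the coordinates of $x_i-x_j$, as functions of $\tau$, have only finitely many exponents as $(\epsilon,\Lambda)$ varies. Fix $\Lambda_0>0$ larger than all their absolute values.

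We claim that, for each $\epsilon>0$, the triple $(\tau,\epsilon,\Lambda_0)$ is not bad when $\tau$ is small. Otherwise, by o-minimality, it is bad for all small $\tau$. Write $x_i(\tau)=x_i(\tau,\epsilon,\Lambda_0)$ and $\xi_i=\tau x_i'(\tau)$. The choice of $\Lambda_0$ gives $|\xi_i-\xi_j|\le\Lambda_0|x_i-x_j|$ for small $\tau$. The coordinates of $x_i$ are bounded, so their exponents are nonnegative and $\xi_i\to0$. For small $\tau$, the curve $x_i$ lies in a single manifold of Proposition~\ref{proj}. Since $h\circ x_i$ has exponent $1$, every $v\in\partial h(x_i(\tau))$ satisfies
\[
\langle v,\xi_i\rangle=\tau(h\circ x_i)'(\tau)=(1+o(1))\,h(x_i(\tau))\ge\tau/2 .
\]
Thus $\xi_i\in\Gamma_{\tau,\epsilon}(x_i)$, which contradicts the choice of the $x_i$.

By the claim, the definable function $\epsilon(\tau)=\inf\{\epsilon:(\tau,\epsilon,\Lambda_0)\text{ is not bad}\}$ tends to $0$. Hence $\epsilon(\tau)<\tau^\beta$ for some $\beta\in(0,1/2]$ and all small $\tau$. The sets $\Gamma_{\tau,\epsilon}(x)$ increase with $\epsilon$, so $(\tau,\tau^\beta,\Lambda_0)$ is not bad. In particular $\Gamma_{\tau,\tau^\beta}$ has nonempty values on $H_\tau$, and Proposition~\ref{select} gives $V_\tau$. Taking $\tau=h(x)$ in \eqref{V} gives \eqref{loj}.
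\end{proof}

For the second inequality, fix $K$ stratified as in Proposition~\ref{strat}, and a Lipschitz field $A$ of symmetric positive definite matrices on $K$.

\begin{definition}
A \emph{chain} is a sequence $z^p,\dots,z^q\in K$, with steps $\Delta_k=z^{k+1}-z^k$, together with weights $e_k\ge0$ and $\sigma_k\ge|\Delta_k|^2$ such that
\begin{equation}\label{weights}
|\langle A(z^k)\xi(z^k),\Delta_k\rangle|\le e_k\max\{|\xi(z^k)|,|\xi(z^{k+1})|\}+\sigma_k\|\xi\|_*
\end{equation}
for $p\le k<q$ and every Lipschitz tangent field $\xi$ on $K$. Its \emph{cost} is
\[
\kappa=\Big(\sum_k\sigma_k+\Big(\sum_ke_k\Big)^2\Big)^{1/2}.
\]
\end{definition}

If a chain is cut into blocks of costs $\kappa_l$, then $\sum_l\kappa_l^2\le\kappa^2$.

\begin{theorem}\label{chain}
There are $c,C>0$ such that every chain of cost $\kappa\le c$ satisfies
\begin{gather}
|z^k-z^p|\le C\kappa\qquad(p\le k\le q),\label{diam}\\
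\Big|\sum_{k=p}^{q-1}\langle\omega(z^k)-\omega(z^p),\Delta_k\rangle\Big|\le C\Lip(\omega)\,\kappa^2\label{area}
\end{gather}
for every map $\omega:\{z^p,\dots,z^q\}\to\R^N$.
\end{theorem}

\begin{proof}
Call a chain \emph{$C$-regular} if it satisfies \eqref{diam} and \eqref{area}. Since $|\Delta_k|\le\kappa$, appending one step to a $C$-regular chain gives a $(2C+1)$-regular chain.

Partition each $K^j\setminus K^{j-1}$ by Proposition~\ref{quasi}, and list the pieces $Z_1,\dots,Z_m$ in order of nondecreasing $j$. The pieces of $K^0$ are points. Define $1$-Lipschitz functions on $K$ by
\[
\delta_0=1,\qquad\delta_i=\min\{\delta_{i-1},\dist(\cdot,Z_i)\}.
\]
If $Z_i\subset K^j\setminus K^{j-1}$ with $j\ge1$, then $\dist(\cdot,K^{j-1})\ge\delta_{i-1}$. We prove the following statement by descending induction on $i$.
\begin{quote}
$(S_i)$ There are $c_i,C_i>0$ such that every chain with $\kappa\le c_i\delta_i(z^p)$ is $C_i$-regular.
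\end{quote}
The theorem is $(S_0)$, and $(S_m)$ is trivial because $\delta_m=0$. Assume $(S_i)$ with $i\ge1$. Take a chain with $\kappa\le cR$, where $R=\delta_{i-1}(z^p)$; we may suppose $R>0$. The number $c\le1$ will be chosen small, and the constants $C$ below depend neither on $c$ nor on the chain.

\emph{Step 1: blocks.} Put $k_0=p$. Given $k_l$, let $k_{l+1}$ be the first index such that the block $z^{k_l},\dots,z^{k_{l+1}}$ has cost
\begin{equation}\label{stop}
\kappa_l>c_i\delta_i(z^{k_l}).
\end{equation}
Let $k_L$ be the last index so defined. By $(S_i)$ and the remark on appending a step, these $L$ blocks and the remainder $z^{k_L},\dots,z^q$ are all $(2C_i+1)$-regular. We may therefore suppose $L\ge1$. Write $\zeta_l=z^{k_l}$, and let $E_l$ be the sum of the $e_k$ over block $l$. Then $\sum_lE_l\le\kappa$ and $\sum_l\kappa_l^2\le\kappa^2$.

For $0\le l\le L$, choose $y_l\in Z_i$ with $|\zeta_l-y_l|\le\dist(\zeta_l,Z_i)+\min_{j<L}\kappa_j$. Decompose
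\[
\zeta_l-y_l=v_l+n_l,\qquad v_l\in T_{y_l},\qquad A(y_l)n_l\perp T_{y_l}.
\]
Then $|v_l|+|n_l|\le C|\zeta_l-y_l|$. Put $\pi_l=y_l+v_l=\zeta_l-n_l$.

\emph{Step 2: one block.} We show that, if $l<L$ and $|\zeta_l-\zeta_0|\le R/2$, then
\begin{equation}\label{shadow}
|n_l|+|n_{l+1}|\le C\kappa_l,\qquad|\pi_{l+1}-\pi_l|\le C(E_l+\kappa_l^2/R).
\end{equation}
For $c<c_i/2$, inequality \eqref{stop} gives $\delta_i(\zeta_l)<\kappa_l/c_i<R/2\le\delta_{i-1}(\zeta_l)$. Hence $\dist(\zeta_l,Z_i)=\delta_i(\zeta_l)\le C\kappa_l$. Since the block is regular, its points and the points $y_l,y_{l+1}$ all lie within $C\kappa_l$ of $\zeta_l$. So $n_l,n_{l+1},v_l,v_{l+1}$ have norm at most $C\kappa_l$. If $Z_i$ is a point of $K^0$, then $\pi_l=\pi_{l+1}$ and \eqref{shadow} holds.

Otherwise, join $y_l$ to $y_{l+1}$ in $Z_i$ by an arc of length at most $C\kappa_l$. For small $c$ we have $\delta_{i-1}\ge R/4$ on this arc. Let $y$ be a point of the arc and $u\in T_y$ a unit vector. The field in \eqref{field} gives
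\[
\dist(u,T_{y_l})\le|\xi(y)-\xi(y_l)|\le C\kappa_l/R.
\]
Apply this to the velocity of the arc and integrate, and apply it also to $v_{l+1}$. Since $v_l\in T_{y_l}$, we obtain
\begin{equation}\label{normal}
\dist(\pi_{l+1}-\pi_l,T_{y_l})\le C\kappa_l^2/R.
\end{equation}

Now let $u\in T_{y_l}$ be a unit vector. Take $\xi$ from \eqref{field} with $y=y_l$, and put $\omega=A\xi$. Then $\|\xi\|_*+\Lip(\omega)\le C/R$, and $|\xi|\le1+C\kappa_l/R\le C$ on the block. Summing \eqref{weights} over the block and using \eqref{area} for the block, we get
\[
|\langle\omega(\zeta_l),\zeta_{l+1}-\zeta_l\rangle|\le C(E_l+\kappa_l^2/R).
\]
Replacing $\omega(\zeta_l)$ by $\omega(y_l)=A(y_l)u$ changes the left side by at most $C\kappa_l^2/R$. Since $\xi$ is tangent, $\langle\omega(y_l),n_l\rangle=\langle\omega(y_{l+1}),n_{l+1}\rangle=0$. In particular $|\langle\omega(y_l),n_{l+1}\rangle|\le C\kappa_l^2/R$. Therefore
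\begin{equation}\label{tang}
|\langle A(y_l)u,\pi_{l+1}-\pi_l\rangle|\le C(E_l+\kappa_l^2/R).
\end{equation}
As $A$ is bounded and uniformly positive definite, every $v\in\R^N$ satisfies
\[
|v|\le C\Big(\dist(v,T_{y_l})+\max_{u\in T_{y_l},\,|u|=1}|\langle A(y_l)u,v\rangle|\Big).
\]
Thus \eqref{normal} and \eqref{tang} give \eqref{shadow}.

\emph{Step 3: proof of \eqref{diam}.} Suppose that $l<L$ and $|\zeta_j-\zeta_0|\le R/2$ for all $j\le l$. Then
\[
|\zeta_{l+1}-\zeta_0|\le|n_0|+|n_{l+1}|+\sum_{j\le l}|\pi_{j+1}-\pi_j|\le C(\kappa+\kappa^2/R)\le C\kappa,
\]
which is at most $R/2$ for small $c$. By induction on $l$, \eqref{shadow} holds for every $l<L$, all the $\zeta_l$ lie within $C\kappa$ of $\zeta_0$, and $\sum_l|\pi_{l+1}-\pi_l|\le C\kappa$. Regularity of the blocks and of the remainder now gives \eqref{diam}.

\emph{Step 4: proof of \eqref{area}.} We may assume $\Lip(\omega)\le1$ and $\omega(z^p)=0$, so that $|\omega|\le C\kappa$ on the chain. By regularity of the blocks and of the remainder,
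\[
\sum_k\langle\omega(z^k),\Delta_k\rangle=\sum_{l<L}\langle\omega(\zeta_l),\pi_{l+1}-\pi_l\rangle+\sum_{l<L}\langle\omega(\zeta_l),n_{l+1}-n_l\rangle+O(\kappa^2).
\]
The first sum on the right is $O(\kappa^2)$ by Step 3. Summation by parts turns the second into
\[
\langle\omega(\zeta_L),n_L\rangle-\sum_{l<L}\langle\omega(\zeta_{l+1})-\omega(\zeta_l),n_{l+1}\rangle=O\Big(\kappa^2+\sum_l\kappa_l^2\Big)=O(\kappa^2).
\]
This proves $(S_{i-1})$.
\end{proof}

\section{An abstract convergence result without finite length}\label{s5}
Let $\{x^k\}\subset\dom f$. For each $k$, let $\gamma_k:[0,1]\to M$ be a geodesic from $x^k$ to $x^{k+1}$, not necessarily minimal, and let $d_k$ be its length. Fix $a>0$ and assume the following.
\begin{itemize}
\item[\bf A1.] For each $k$ there are $\iota_k\in\{0,1\}$, $w^k\in\conv\partial f(x^{k+\iota_k})$ and $t_k,r_k,\varepsilon_k\ge0$ with
\[
\|\gamma_k'(\iota_k)+t_kw^k\|\le r_k+\varepsilon_k .
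\]
\item[\bf A2.] For each $k$, \ $f(x^{k+1})+a\,r_k(r_k+\|w^k\|)\le f(x^k)$.
\item[\bf A3.] $\sum_kd_k^2<+\infty$ and $\sum_k\varepsilon_k<+\infty$.
\end{itemize}

\begin{remark}\rm
Suppose that {\bf H1} and {\bf H2} hold with $D\ge sd$ for some $s>0$, and that $\{f(x^k)\}$ is bounded below. Then {\bf A1}--{\bf A3} hold with minimal geodesics, $\iota_k=1$, $t_k=\varepsilon_k=0$, $r_k=D(x^{k+1},x^k)/s$, and another constant $a$. The new freedom lies in $t_k$. For an exact subgradient step we can take $r_k=0$, and then {\bf A2} asks only that $f(x^{k+1})\le f(x^k)$.
\end{remark}

\begin{theorem}\label{main}
Assume {\bf A1}--{\bf A3}, and let $\tilde x$ be an accumulation point of $\{x^k\}$ at which $f$ is tame. Then $\{x^k\}$ converges to $\tilde x$, and $\sum_kr_k<+\infty$. With $f^*=\lim_kf(x^k)$, there are $C,\theta>0$ such that $d(x^p,\tilde x)\le Cb_p$ for all large $p$, where
\begin{equation}\label{bp}
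b_p=\Big(\sum_{k\ge p}d_k^2\Big)^{1/2}+\sum_{k\ge p}\varepsilon_k+(f(x^p)-f^*)^\theta .
\end{equation}
If, moreover, $f$ is Lipschitz near $\tilde x$ and $\sum_kt_k=+\infty$, then $0\in\conv\partial f(\tilde x)$.
\end{theorem}

The proof rests on three lemmas, which share the following setting. By {\bf A2} and lower semicontinuity, $f(x^k)$ decreases to $f^*\ge f(\tilde x)>-\infty$. Fix a chart as in the definition of tameness. Put $h=\min\{f-f^*,1\}$ on $B$ and $h=+\infty$ elsewhere. Take $\beta$, $\tau_0$ and $V_\tau$ from Theorem~\ref{euler}, and fix a rational $\theta\in(0,\beta)$. Then $b_p$ decreases to $0$. Let $U$ be the open Riemannian ball of radius $\rho$ about $\tilde x$, with $\rho$ so small that the ball of radius $2\rho$ lies in the interior of $B$.

\emph{In the three lemmas we assume that $x^p,\dots,x^q\in U$ and $b_p\le\eta$, where $\eta>0$ is a sufficiently small constant. No constant depends on $p$ or $q$.} In particular, for $p\le k<q$, the geodesic $\gamma_k$ lies in $B$ and $0\le h(x^{k+1})\le h(x^k)\le\tau_0$. Put
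\[
y^k=x^{k+\iota_k},\qquad v^k=G(y^k)w^k\in\conv\partial h(y^k),\qquad u_k=h(x^k)^\theta,
\]
and $m_k=\varepsilon_k+u_k-u_{k+1}$. For $J\subset I:=\{p,\dots,q-1\}$, put
\[
\nu(J)=\Big(\sum_{k\in J}d_k^2+\Big(\sum_{k\in J}m_k\Big)^2\Big)^{1/2}.
\]
The function $\nu^2$ is superadditive on disjoint sets, and $\nu(I)\le b_p$.

\begin{lemma}\label{l1}
For $k\in I$ we have $r_k\le C(u_k-u_{k+1})$ and
\begin{equation}\label{step}
|G(y^k)(x^{k+1}-x^k)+t_kv^k|\le C(m_k+d_k^2).
\end{equation}
\end{lemma}

\begin{proof}
Write $h_k=h(x^k)$. If $h_{k+1}\le h_k/2$, then {\bf A2} and $\theta<1/2$ give
\[
r_k\le\sqrt{h_k/a}\le Cu_k\le C(u_k-u_{k+1}).
\]
If $h_{k+1}>h_k/2$, then \eqref{loj} gives $|v^k|\ge h_k^{1-\theta}/4$. By {\bf A2} and the concavity of $s\mapsto s^\theta$,
\[
r_k\le Ch_k^{\theta-1}(h_k-h_{k+1})\le C(u_k-u_{k+1}).
\]
Now \eqref{step} follows from {\bf A1} and \eqref{geod}.
\end{proof}

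Let $K=B\times[0,1]$ and $A(x,u)=\operatorname{diag}(G(x),1)$. Stratify $K$ by Proposition~\ref{strat}, compatibly with $B\times\{0\}$ and with the sets
\[
\{(x,h(x)^\theta):x\in X,\ h(x)\ge0\},
\]
where $X$ runs over the partition of Proposition~\ref{proj}. Put $z^k=(x^k,u_k)\in K$.

\begin{lemma}\label{l2}
For a suitable constant $C$, the sequence $z^p,\dots,z^q$ is a chain for each of the following systems of weights:
\begin{align}
e_k&=C\big(m_k+t_kh(y^k)^{1-\theta}\big),&\sigma_k&=C(d_k^2+m_k^2);\label{wI}\\
e_k&=Cm_k,&\sigma_k&=C\big(d_k^2+m_k^2+t_kh(y^k)\big).\label{wII}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{geod}, $|\Delta_k|^2\le C(d_k^2+m_k^2)$. Let $\xi=(\xi_1,\xi_2)$, with values in $\R^n\times\R$, be a Lipschitz tangent field. Put $z=z^{k+\iota_k}=(y^k,h(y^k)^\theta)$, and let $X$ be the manifold containing $y^k$. We claim that
\begin{equation}\label{ident}
\langle v^k,\xi_1(z)\rangle=\theta^{-1}h(y^k)^{1-\theta}\xi_2(z).
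\end{equation}
If $h(y^k)>0$, then $\xi(z)$ is tangent to the graph of $(h|_X)^\theta$, and \eqref{ident} follows from Proposition~\ref{proj}. If $h(y^k)=0$, then $\xi_1(z)$ is the velocity of a curve in $X\cap\{h=0\}$, and both sides vanish.

Since $B\times\{0\}$ is a union of strata, $\xi_2$ vanishes on it. Hence $|\xi_2(z)|\le h(y^k)^\theta\Lip(\xi)$, and \eqref{ident} gives
\[
|\langle v^k,\xi_1(z)\rangle|\le\theta^{-1}\min\big\{h(y^k)^{1-\theta}|\xi(z)|,\ h(y^k)\|\xi\|_*\big\}.
\]
On the other hand, \eqref{step} and $|u_{k+1}-u_k|\le m_k$ give
\[
|\langle A(z)\xi(z),\Delta_k\rangle|\le t_k|\langle v^k,\xi_1(z)\rangle|+Cm_k|\xi(z)|+Cd_k^2\|\xi\|_* .
\]
Replacing $z$ by $z^k$ changes the left side by at most $C\|\xi\|_*|\Delta_k|^2$. The two terms of the minimum give \eqref{wI} and \eqref{wII}, respectively.
\end{proof}

We use the first system of weights to bound the cost of the second.

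\begin{lemma}\label{l3}
We have $\sum_{k\in I}t_kh(y^k)\le Cb_p^2$.
\end{lemma}

\begin{proof}
Fix $\tau=2^{-j}<h(x^p)$, and consider the indices $k\in I$ with $h(y^k)\in(\tau,2\tau]$. Since $h(x^k)$ is monotone, they consist of an interval $I_\tau$, possibly empty, on which both $h(x^k)$ and $h(x^{k+1})$ belong to $(\tau,2\tau]$, and at most two further indices. For a set $J$ of these indices, put
\[
T(J)=\sum_{k\in J}t_k,\qquad\chi(J)=\nu(J)+\tau^{1-\theta}T(J).
\]
We claim that there is a constant $\mu>0$ such that
\begin{equation}\label{time}
\tau T(J)\le\tau^\theta\nu(J)
\end{equation}
whenever $J$ is a singleton, or $J$ is a subinterval of $I_\tau$ with $\chi(J)\le\mu\tau^\theta$.

For $J=\{k\}$, \eqref{V} and \eqref{step} give $\tau t_k/2\le\tau^\beta t_k|v^k|\le C\tau^\beta\nu(J)$. This implies \eqref{time} for small $\eta$, because $\theta<\beta$ and $\tau\le\eta^{1/\theta}$.

In the second case, the chain formed by the steps in $J$, with the weights \eqref{wI}, has cost at most $C\chi(J)$. So Theorem~\ref{chain} applies to it when $\mu$ is small. Put $\omega(x,u)=(G(x)V_\tau(x),0)$ for $x\in H_\tau$. Then $|\omega|\le C\tau^\beta$ and $\Lip(\omega)\le C$. By \eqref{V} and \eqref{step},
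\[
\tau t_k/2\le\langle t_kv^k,V_\tau(y^k)\rangle\le-\langle\omega(z^k),\Delta_k\rangle+C(\tau^\beta m_k+d_k^2)\qquad(k\in J).
\]
Summing and using \eqref{diam} and \eqref{area}, we get
\[
\tau T(J)\le C\big(\tau^\beta\chi(J)+\chi(J)^2\big)\le C(\tau^{\beta-\theta}+\mu)\,\tau^\theta\chi(J).
\]
For small $\mu$ and $\eta$, the right side is at most $\frac12\tau^\theta\chi(J)=\frac12\tau^\theta\nu(J)+\frac12\tau T(J)$. This proves the claim.

Cut $I_\tau$ from left to right into shortest intervals $J$ with $\chi(J)>\mu\tau^\theta$, and a remainder. For each such $J$, apply \eqref{time} to its last index and to the rest of $J$. This gives $\tau T(J)\le2\tau^\theta\nu(J)$. Hence $\mu\tau^\theta<\chi(J)\le3\nu(J)$, and so
\[
\tau T(J)\le(6/\mu)\,\nu(J)^2 .
\]
For the remainder, and for each of the two further indices, \eqref{time} gives $\tau T(J)\le\tau^{2\theta}+\nu(J)^2$. All the sets $J$ so obtained, for all $\tau$, are pairwise disjoint. They cover the indices with $h(y^k)>0$. Therefore
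\[
\sum_{k\in I}t_kh(y^k)\le C\nu(I)^2+C\sum_{2^{-j}<h(x^p)}2^{-2j\theta}\le Cb_p^2 .\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem~\ref{main}}
By Lemma~\ref{l3}, the chain $z^p,\dots,z^q$ with the weights \eqref{wII} has cost at most $Cb_p$. After reducing $\eta$, Theorem~\ref{chain} gives a constant $C^*$ such that
\begin{equation}\label{capture}
d(x^p,x^q)\le C^*b_p\qquad\text{whenever }x^p,\dots,x^q\in U\text{ and }b_p\le\eta .
\end{equation}
Choose $p_0$ with $b_{p_0}\le\eta$ and $d(x^{p_0},\tilde x)+(C^*+1)b_{p_0}<\rho$. If $x^{p_0},\dots,x^q\in U$, then \eqref{capture} and $d_q\le b_{p_0}$ show that $x^{q+1}\in U$. So $x^k\in U$ for all $k\ge p_0$. For $p\ge p_0$, let $q\to\infty$ in \eqref{capture} along a subsequence converging to $\tilde x$. We obtain $d(x^p,\tilde x)\le C^*b_p$, which tends to $0$. Lemma~\ref{l1} gives $\sum_kr_k<+\infty$.

Finally, {\bf A1} and \eqref{geod} give $t_kw^k=x^k-x^{k+1}+O(r_k+\varepsilon_k+d_k^2)$ in the chart. Hence the partial sums of $\sum_{k\ge p_0}t_kw^k$ are bounded. If $\sum_kt_k=+\infty$, the corresponding weighted means of the $w^k$ tend to $0$. If $f$ is Lipschitz near $\tilde x$, the distance from $w^k$ to the compact convex set $\conv\partial f(\tilde x)$ also tends to $0$. Under both assumptions this set contains $0$.\hfill$\square$

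\medskip
The assumption on $f$ and the exponent in {\bf A3} are both sharp.

\begin{proposition}\label{sharp}
In each of the following cases there are a $1$-Lipschitz function $f$ on $\R^3$ and a bounded divergent sequence satisfying {\bf A1} and {\bf A2} with $r_k=\varepsilon_k=0$:
\begin{itemize}
\item[(i)] $\sum_kd_k^2<+\infty$, and $f$ is a KL function, definable in every o-minimal structure that is not polynomially bounded;
\item[(ii)] $\sum_kd_k^p<+\infty$ for every $p>2$, and $f$ is semialgebraic.
\end{itemize}
\end{proposition}

\begin{proof}
On $\Omega=\{(x,s):|x|<2,\ 0<s<1\}$, define
\[
\begin{array}{llll}
\text{(i)}&g_\pm=\pm e^{-(2\mp x)/s},&g_0=e^{-4/s},&\psi(s)=1/s;\\[2pt]
\text{(ii)}&g_\pm=\pm s^2(3\pm x),&g_0=s^2,&\psi(s)=1.
\end{array}
\]
Then $g_+>g_0>0>g_-$. Let $S$ be the closure of the union of $\Omega\times\{0\}$ and the three graphs, and let $f=\dist(\cdot,S)$. An o-minimal structure that is not polynomially bounded defines the exponential \cite{Miller}, and definable functions are KL \cite{BDLS}. So $f$ is of the stated kind.

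Over $\Omega$, the set $S$ is a smooth surface, and both of its unit normals are subgradients of $f$. For $P\in\Omega$ and $g\in\{g_+,g_-,g_0\}$, consider the points
\[
(P,0),\qquad(P,g(P)),\qquad(P+g(P)\nabla g(P),0).
\]
For $|x|\le3/2$ and small $s$, all three lie in $S$, where $f=0$. Each of the two segments is normal to $S$ at one of its ends and has length at most $2|g(P)|$. So this \emph{$g$-move}, made forwards or backwards, satisfies {\bf A1} and {\bf A2} with $r_k=\varepsilon_k=0$.

Up to factors bounded above and below by positive constants, a forward $g_\pm$-move changes $x$ by $\pm\psi(s)g_\pm^2$ and increases $s$ by $\psi(s)g_\pm^2/s$. A backward $g_0$-move is always available, by the intermediate value theorem. It leaves $x$ fixed and decreases $s$ by a quantity of order $\psi(s)g_0^2/s$, evaluated at the new point. All these displacements are $o(s)$ as $s\to0$.

Start at $(0,2^{-j_0},0)$ with $j_0$ large. In stage $j\ge j_0$, make a backward $g_0$-move whenever $s>2^{-j}$. Otherwise make a forward $g_+$-move if $j$ is even, and a forward $g_-$-move if $j$ is odd. End the stage as soon as $(-1)^jx\ge1$. During stage $j$ we have $|x|\le3/2$ and $2^{-j-1}\le s\le2^{-j+2}$. The displacements are thus bounded below, and the stage is finite.

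The coordinate $x$ travels at most $3$ in a stage, so $\sum g_\pm^2\le C/\psi(2^{-j})$ over its forward moves. These moves increase $s$ by at most $C2^j$ in total. Hence the backward moves decrease $s$ by at most $C2^j$ in total, and $\sum g_0^2\le C/\psi(2^{-j})$ over them. So stage $j$ contributes at most $C/\psi(2^{-j})$ to $\sum_kd_k^2$. In case (i) this is $C2^{-j}$. In case (ii) it is bounded, and $d_k\le C4^{-j}$ during the stage. Both summability claims follow, while $x$ oscillates between values $\ge1$ and values $\le-1$.
\end{proof}

\section{Inexact proximal method for tame functions on Riemannian manifolds}\label{s6}
Let $\gamma_k$ be a minimal geodesic from $x^k$ to $x^{k+1}$. Where $d^2(\cdot,x^k)$ is smooth, $x^{k+1}$ is critical for $f+\frac{\lambda_k}{2}d^2(\cdot,x^k)$ exactly when $0\in\partial f(x^{k+1})+\lambda_k\gamma_k'(1)$. We consider the following inexact method. Fix $a,b,s>0$, a quasi distance $D\ge sd$, and $x^0\in\dom f$. Given any $\lambda_k\ge0$, find $x^{k+1}$ and $w^k\in\partial f(x^{k+1})$ such that, with $D_k=D(x^{k+1},x^k)$,
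\begin{equation}\label{prox}
f(x^{k+1})+aD_k^2\le f(x^k),\qquad\|w^k+\lambda_k\gamma_k'(1)\|\le bD_k .
\end{equation}

\begin{remark}\rm
The case $\lambda_k=0$ is {\bf H1}--{\bf H2}, and bounded $\lambda_k$ reduce to it by enlarging $b$. Here $\lambda_k$ may be unbounded, and the required decrease does not grow with $\lambda_k$.
\end{remark}

\begin{theorem}\label{proxthm}
Let $\{x^k\}$ satisfy \eqref{prox} and have an accumulation point $\tilde x$ at which $f$ is tame. Then $x^k\to\tilde x$, and the sum of the $D_k$ over the indices with $\|w^k\|\le2bD_k$ is finite. Moreover:
\begin{itemize}
\item[(i)] if $f(x^k)\to f(\tilde x)$ and $\liminf_k\lambda_k<+\infty$, then $0\in\partial f(\tilde x)$;
\item[(ii)] if $f$ is Lipschitz near $\tilde x$ and $\sum_k(1+\lambda_k)^{-1}=+\infty$, then $0\in\conv\partial f(\tilde x)$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $f(x^k)\ge f(\tilde x)$, we have $\sum_kD_k^2<+\infty$. This gives {\bf A3} with $\varepsilon_k=0$. If $\|w^k\|\le2bD_k$, put $t_k=0$ and $r_k=D_k/s$. Otherwise $\lambda_kd_k\ge\|w^k\|/2>0$. In that case put $t_k=1/\lambda_k$, so that
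\[
\|\gamma_k'(1)+t_kw^k\|\le\frac{bD_k}{\lambda_k}\le r_k:=\frac{2bD_k^2}{s\|w^k\|}\le\frac{D_k}{s}.
\]
In both cases {\bf A1} holds and $r_k(r_k+\|w^k\|)\le(s^{-2}+2b/s)D_k^2$, which gives {\bf A2} with another constant. The first assertions follow from Theorem~\ref{main}.

In (i), $\|w^k\|\le bD_k+\lambda_kd_k$ tends to $0$ along a subsequence. In (ii), either $\|w^k\|\le2bD_k$ infinitely often, and then $0\in\partial f(\tilde x)$, or $t_k=1/\lambda_k$ for all large $k$, and then the last part of Theorem~\ref{main} applies.
\end{proof}

Theorem~\ref{main} also covers proximal steps that produce no decrease at all, such as projections. For semialgebraic sets, Drusvyatskiy et al.\ \cite{DIL} proved that the distance from alternating projections to the intersection tends to $0$, provided the method starts close enough. Noll and Rondepierre \cite{NR} proved convergence of the iterates for subanalytic sets under a H\"older regularity assumption. The next theorem needs no such assumption. Its decrease estimate \eqref{apdec} is of the type used in \cite{DIL}.

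\begin{theorem}
Let $S_0,S_1\subset\R^n$ be closed subanalytic sets and $x^0\in S_0$. Let $x^{k+1}$ be a point nearest to $x^k$ in $S_1$ for even $k$, and in $S_0$ for odd $k$. If $\{x^k\}$ is bounded and has an accumulation point $\tilde x\in S_0\cap S_1$, then $x^k\to\tilde x$.
\end{theorem}

\begin{proof}
The numbers $d_k=|x^{k+1}-x^k|$ are nonincreasing and $d_k\le|x^k-\tilde x|$, so $d_k\to0$. We may assume that no $x^k$ lies in $S_0\cap S_1$, since otherwise the sequence is eventually constant. Let $f$ be the indicator function of $S_0\cup S_1$. Then $w^k=x^k-x^{k+1}\in\partial f(x^{k+1})$, so {\bf A1} and {\bf A2} hold with $t_k=1$ and $r_k=\varepsilon_k=0$. By Theorem~\ref{main}, it remains to show that $\sum_kd_k^2<+\infty$.

Let $h(x,y)=|x-y|$ on the intersection of $S_0\times S_1$ with a large closed ball, and $h=+\infty$ elsewhere. Take $\beta$ from Theorem~\ref{euler}. Let $k$ be large and even; the odd case is symmetric. Put $x=x^k$ and $y=x^{k+1}$. Let $x'$ minimize $|\cdot-y|+|\cdot-x|^2/d_k$ over $S_0$, and put $\delta=|x'-x|$. Then
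\[
d_{k+1}\le|x'-y|\le d_k-\delta^2/d_k .
\]
Suppose that $\delta\le d_k/2$, so that $|x'-y|\ge d_k/2$. Put $e=(x-y)/d_k$ and $e'=(x'-y)/|x'-y|$. The vector $-e'-2(x'-x)/d_k$ is a Fr\'echet normal to $S_0$ at $x'$, and $e$ is a Fr\'echet normal to $S_1$ at $y$. Hence
\[
\big(-2(x'-x)/d_k,\ e-e'\big)\in\partial h(x',y).
\]
This vector has norm at most $4\delta/d_k$, so \eqref{loj} gives $\delta\ge d_k^{2-\beta}/16$. For large $k$ the same bound holds when $\delta>d_k/2$. Thus
\begin{equation}\label{apdec}
d_k-d_{k+1}\ge d_k^{3-2\beta}/256 .
\end{equation}
Since $\beta\le1/2$, it follows that $d_k^2\le256\int_{d_{k+1}}^{d_k}s^{2\beta-1}\,ds$. These integrals have a finite sum because $\beta>0$.
\end{proof}

\section{Descent method for tame functions on Riemannian manifolds}\label{s7}

\subsection{The steepest descent method with a generalized Armijo rule}
Let $f$ be locally Lipschitz, and consider
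\begin{equation}\label{sd}
x^{k+1}=\exp_{x^k}(-t_kw^k),\qquad w^k\in\conv\partial f(x^k),\qquad t_k\ge0 .
\end{equation}
For $f\in C^1$ this is the steepest descent method. The rule of Kiwiel and Murty \cite{KM}, recalled in \cite[Assumption 7.1]{BCO}, is as follows.

\begin{assumption}\label{km}
The function $f$ is $C^1$. There are $\phi:\R_+\to\R_+$ and constants $\alpha\in(0,1)$, $\varrho>1$ and $\sigma,\underline t>0$ such that $\phi(t)\le\alpha t$ for small $t>0$ and, for every $k$:
\begin{itemize}
\item[a)] $t_k>0$, $\phi(t_k)\ge\sigma t_k^2$, and $f(x^{k+1})\le f(x^k)-\phi(t_k)\|w^k\|^2$;
\item[b)] either $t_k\ge\underline t$, or $f(\exp_{x^k}(-\bar t_kw^k))\ge f(x^k)-\phi(\bar t_k)\|w^k\|^2$ for some $\bar t_k\in[t_k,\varrho t_k]$.
\end{itemize}
\end{assumption}

\subsection{General convergence result}

\begin{theorem}\label{sdthm}
Let $\{x^k\}$ satisfy \eqref{sd} and have an accumulation point $\tilde x$ at which $f$ is tame.
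\begin{itemize}
\item[(i)] If $\{f(x^k)\}$ is nonincreasing and $\sum_kt_k^2\|w^k\|^2<+\infty$, then $x^k\to\tilde x$. If also $\sum_kt_k=+\infty$, then $0\in\conv\partial f(\tilde x)$.
\item[(ii)] If Assumption~\ref{km} holds, then $x^k\to\tilde x$ and $\grad f(\tilde x)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{main} with $\gamma_k(s)=\exp_{x^k}(-st_kw^k)$, $\iota_k=0$ and $r_k=\varepsilon_k=0$.

Under Assumption~\ref{km}, item a) gives $\sigma\sum_kt_k^2\|w^k\|^2\le f(x^0)-f(\tilde x)$. So $x^k\to\tilde x$ by (i). Criticality follows from the usual line search argument. Suppose that $w=\grad f(\tilde x)\ne0$. Then $t_k\to0$, and for large $k$ item b) gives
\[
\frac{f(\exp_{x^k}(-\bar t_kw^k))-f(x^k)}{\bar t_k}\ge-\alpha\|w^k\|^2 .
\]
By the mean value theorem the left side tends to $-\|w\|^2$, which contradicts $\alpha<1$.
\end{proof}

\section{Conclusion}
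For tame objectives, a descent sequence with square summable steps and an accumulation point converges as soon as its deviations from subgradient steps obey the usual decrease and error conditions. Theorems~\ref{main} and~\ref{sdthm} thereby answer Problems 1 and 2. By Proposition~\ref{sharp}, Theorem~\ref{main} holds in exactly the polynomially bounded o-minimal structures, and its summability exponent is optimal.

\end{document}
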